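# A Square-Root Regret Barrier for Isolated Per-Context Learners in Distributed Constraint Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-based regret-matching [Deng *et al.*, 2021] solves a distributed constraint optimization problem (DCOP) by keeping one regret vector for every context of every agent on a pseudo tree. Its regret guarantee is at best of order $\sqrt T$ after $T$ rounds. Because the agents cooperate on a fixed problem, and self-play in games admits constant regret, a better learner might be expected to improve this rate. We show that it cannot while the learners are isolated, meaning that they share nothing across an agent's contexts and do not see the global round number. For every $T$ and all isolated learners that use only local information, we construct a DCOP and a pseudo tree with $O(\log T)$ variables, domains of size at most five and separators of size at most three on which some regret is $\Omega(\sqrt T)$. This is tight up to a constant factor. If each isolated learner also knows its whole subproblem, then reaching any fixed exponent below $1/2$ in polynomial time, with a factor polynomial in the instance size, is possible if and only if NP = RP. In contrast, carrying one value per agent across contexts gives regret independent of $T$.

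## 1 Introduction

In a distributed constraint optimization problem (DCOP) [Modi *et al.*, 2005], agents choose values so as to minimize a sum of shared costs. Several algorithms arrange the agents in a pseudo tree and let each decision depend on a context, namely the values of the relevant ancestors. DPOP [Petcu and Faltings, 2005] solves the subproblem of every context exactly, and DUCT [Ottens *et al.*, 2017] keeps confidence bounds on its value. Regret-based local search [Chapman *et al.*, 2011; Zilberstein *et al.*, 2026] uses no contexts and treats the problem as a potential game.

Deng *et al.* [2021] combine the two ideas. They run regret-matching separately in each context and feed it the agent's local cost in hindsight. Their Theorem 1 bounds each regret by $\sqrt{|D_i|(TL_i^2+\sum_t\delta_t^2)}$, where $|D_i|$ is the domain size, $L_i$ bounds the gaps in local cost and $\delta_t$ is an exploration floor. The proof treats the other agents as adversaries, although they are teammates.

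Such a proof is often very wasteful. With exact expected utilities as feedback, optimistic learners in general games have regret $O(T^{1/4})$ [Syrgkanis *et al.*, 2015], polylogarithmic regret [Daskalakis *et al.*, 2021] and even regret independent of $T$ [Soleymani and Piliouras, 2026]. In potential games, regret-matching$^+$ reaches approximate equilibria at a polynomial rate [Anagnostides *et al.*, 2025]. It is therefore natural to put a stronger learner in each context.

Existing negative results do not exclude this. Some concern particular rules, such as Hedge [Chen and Peng, 2020] or regret-matching$^+$ [Farina *et al.*, 2023]. The bounds that hold for all deterministic dynamics in matrix games are at most logarithmic in the number of actions [Tsuchiya, 2026]. The computational bounds of Foster *et al.* [2023] and Anagnostides *et al.* [2024] rest on the hardness of finding sparse equilibria. A DCOP with small integer costs, however, has a pure equilibrium that local search finds quickly.

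In this paper, we show that keeping contexts apart is itself an obstacle. Our general lower bounds concern isolated learners, which share nothing across an agent's contexts and do not see the global round number. The contributions are as follows. (1) We prove that all isolated learners with local information have worst-case regret $\Omega(L_i\sqrt T)$, already with bounded domains, bounded separators and $O(\log T)$ variables. Thus regret-matching is optimal in this class for bounded domains. (2) For regret-matching and its usual variants, we give one 12-variable instance that forces expected positive regret $\Omega(\sqrt T)$ at every horizon. (3) For isolated learners that know their subproblems, we prove that the exponent $1/2$ can be improved in polynomial time, with polynomial dependence on the instance size, exactly when NP = RP. (4) We observe that the barrier disappears when one value per agent is shared across contexts. Full proofs appear in the appendix.

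## 2 Backgrounds

This section fixes the problem, the sampling protocol and the classes of learners.

### 2.1 DCOPs and Pseudo Trees

A binary DCOP has variables $x_1,\dots,x_n$ with finite domains $D_i$ and constraints $f_{ij}:D_i\times D_j\to\mathbb R_{\ge0}$. Its total cost $F$ is the sum of the constraints. The *range* of a constraint is its maximum minus its minimum, and $L_i$ is the sum of the ranges of the constraints on $x_i$.

A pseudo tree is a depth-first tree of the constraint graph, so every constraint joins an ancestor to a descendant. We regard the tree as part of the instance. Let $AP(x_i)$ and $AC(x_i)$ be the neighbors of $x_i$ above and below it. The separator $Sep(x_i)$ consists of the ancestors adjacent to $x_i$ or to a descendant of $x_i$. A *context* $X$ is an assignment to the separator. The *subproblem* of $(x_i,X)$ consists of all constraints on $x_i$ and its descendants, with $X$ substituted.

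We use two conventions in our constructions. A tree edge with no listed constraint carries the zero function. We also write signed costs. Adding to every constraint a constant that depends only on the size parameters makes them nonnegative and affects none of the arguments.

### 2.2 Context-based Sampling

We follow the protocol of Deng *et al.* [2021]. Round $t$ begins with a top-down pass. Each non-leaf variable receives its context $X_i^t$, chooses a mixed strategy $\pi_i^t$ and draws $x_i^t\sim\pi_i^t$ with fresh randomness. Each leaf plays a best response to its context. In the bottom-up pass, each variable computes its hindsight local cost and its *refined value*:

$$
S_i^t(d)=\sum_{x_j\in AP(x_i)}f_{ij}(d,x_j^t)+\sum_{x_j\in AC(x_i)}f_{ij}(d,\hat x_j^t),\qquad \hat x_i^t=\arg\min_d S_i^t(d).
$$

Ties are broken by a fixed order on the domain. The regret in context $X$ is

$$
R_i^T(X,d)=\sum_{t\le T:\;X_i^t=X}\big(\langle\pi_i^t,S_i^t\rangle-S_i^t(d)\big).
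$$

A *sampler* is any way of choosing the strategies $\pi_i^t$ from the instance, the earlier rounds, internal randomness and the current samples of the ancestors of $x_i$. Its *normalized regret* $\rho_T$ on an instance is the least $\rho\ge0$ such that

$$
\mathbb E\max_d R_i^T(X,d)\le\rho L_i\qquad\text{for all } i \text{ and } X.
$$

Running regret-matching [Hart and Mas-Colell, 2000] in every context gives $\max_dR_i^T(X,d)\le L_i\sqrt{|D_i|T}$. The rounding scheme of Deng *et al.* with a constant floor $\delta\le L_i$ gives the same bound up to a factor $\sqrt2$.

### 2.3 Isolated Learners

As in the study of uncoupled dynamics [Hart and Mas-Colell, 2003], we restrict what a learner knows and leave its update rule free.

**Definition 1.** An *isolated* sampler has one learner for each non-leaf variable $x_i$ and context $X$. The learner is an arbitrary randomized program. It supplies $\pi_i^t$ in the rounds with $X_i^t=X$, called its *visits*, and is idle otherwise. It knows the graph, the tree, the domains, $i$, $X$ and the horizon $T$. Its only other information is of one of two kinds.

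- In a *local* sampler, it knows the constraints on $x_i$ with $X$ substituted. After each visit it is told its sample and the refined values of $AC(x_i)$, which determine $S_i^t$.
- In an *informed* sampler, it also knows the subproblem of $(x_i,X)$. After each visit it also receives the sampled and refined values of all descendants, and arbitrary messages from the learners that they used in that round.

A learner can count its own visits but is not told the global round number. Placing any ordinary online learning algorithm in each context, optimistic or not, yields a local sampler. Informed samplers can in addition use subproblem costs or call a solver.

## 3 A Lower Bound for Local Samplers

This section builds a cooperative problem that generates its own noise. Sect. 3.1 shows how two agents that are forced to randomize impose regret on a third. Sect. 3.2 uses contexts to force the randomization.

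### 3.1 From Frustration to Regret

Suppose that a variable $z\in\{\pm1\}$ always finds $S^t(d)=Kdz^t$ for some $K>0$. Whatever it samples, the other value looks better in hindsight. If its strategy has mean $\beta^t$, then its expected regret, averaged over its two values, is $K\,\mathbb E\sum_t(\beta^t)^2$. To keep this small, it must behave almost like a fair coin.

One coin is not enough for our argument, since a bias $\beta$ costs only $\beta^2$ and can be used to cancel random fluctuations. We therefore multiply two coins, a standard way to reduce bias [Santha and Vazirani, 1986]. The product has bias $\beta_1\beta_2$, of the same order as the regret paid for it. An agent whose cost is this product then meets the random walk behind the classical lower bound for experts [Cesa-Bianchi and Lugosi, 2006].

The following *frame* realizes this plan.

```
             p
             |
             q
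           /   \
         z_1   z_2
          |     |
       lock 1  lock 2
```

The domains are $p,z_1,z_2\in\{\pm1\}$ and $q=(q_1,q_2)\in\{\pm1\}^2\cup\{(0,0)\}$. The constraints are

$$
f(p,q)=pq_1q_2,\qquad f(q,z_j)=7|q_j|-8q_jz_j .
$$

The refined value of $q$ reports both coins to $p$. Low regret forces the sampled value of $q$ to be $(0,0)$ in most rounds, so $q$ rarely disturbs the coins.

Fix $K\ge16$ and let $z$ be either coin. A *lock* is a subtree below $z$ whose root is a *switch* $h\in\{\pm1\}$ and which contains a *flag* $g\in\{0,1\}$. Its only constraints with the rest of the instance are

$$
f(z,h)=-Kzh,\qquad f(z,g)=2Kz(2g-1).
$$

We require that the ranges of the constraints between $h$ and its descendants sum to at most $K$. Then $\hat h^t=z^t$ in every round.

Call a round *regular* for a lock if $2\hat g^t-1=z^t$. In such a round the lock contributes exactly $Kdz^t$ to the hindsight cost of $z$. Let $I_T$ be the expected number of rounds that are irregular for at least one lock.

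**Lemma 1.** *For every sampler and every pair of locks, $\rho_T+I_T\ge\sqrt T/6000$.*

### 3.2 A Lock of Bounded Width

It remains to make irregular rounds rare. The flag will rise when the lock samples an assignment close to a secret $s\in\{0,1\}^k$. When $h=+1$, a small hint makes the secret dominant, so low regret compels the learners to play it. When $h=-1$, different learners are active, and their observations do not depend on the secret.

Let $K=16k$. The flag $g$ is the child of $h$ and has children $u_1,\dots,u_k\in\{0,1\}$. Each $u_i$ has one leaf child $y_i\in\{0,1,\bot\}$. The constraints are

$$
\begin{aligned}
f(h,u_i)&=\mathbf 1[h=+1,\ u_i\ne s_i],\\
f(h,y_i)&=\mathbf 1[y_i=\bot]+2\cdot\mathbf 1[h=+1,\ y_i=1-s_i],\\
f(u_i,y_i)&=1000\cdot\mathbf 1[y_i=1-u_i],\\
f(g,y_i)&=200\,g\,\big(4\cdot\mathbf 1[y_i\ne s_i]-1\big).
\end{aligned}
$$

Let $\mathcal P_s$ be the frame with two copies of this lock. It has $4k+8$ variables, and its largest separator is $Sep(y_i)=\{h,g,u_i\}$.

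To see how the secret is hidden, take $h=-1$. The leaf $y_i$ copies the sample of $u_i$, whether or not it is correct. Hence $u_i$ sees the cost $1000\cdot\mathbf 1[d\ne u_i^t]$, which merely confirms its own choice.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $T\ge2$ and every local sampler, there is a binary DCOP with a pseudo tree on which $\rho_T\ge c\sqrt T$. The instance has $O(\log T)$ variables, domains of size at most 5, separators of size at most 3 and integer costs of size $O(\log T)$.*

The minimax normalized regret of local samplers on domains of size at most 5 is therefore $\Theta(\sqrt T)$. Memory plays no role: every agent has a constant number of contexts, and DPOP solves these instances with $O(\log T)$ arithmetic operations.

For familiar rules, the instance need not depend on $T$. Call a rule *persistent* if it behaves as follows on a two-valued variable. It starts from the uniform strategy. From the second visit on, as long as all cost vectors received so far are equal and have a unique minimizer, it plays that minimizer. Such a rule may use the global round number. Regret-matching, regret-matching$^+$ [Tammelin *et al.*, 2015], their discounted versions [Brown and Sandholm, 2019] and their versions that predict the last cost vector [Farina *et al.*, 2021] are persistent, since only the minimizer has positive weight.

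**Theorem 2.** *There are a binary DCOP with 12 variables, a pseudo tree and a constant $c'>0$ with the following property. If every context runs its own copy of a persistent rule, then for every $T\ge1$ some $i$ and $X$ satisfy $\mathbb E\max\{0,\max_dR_i^T(X,d)\}\ge c'L_i\sqrt T$.*

## 4 Scaling Up to Informed Samplers

An informed learner can read the secret of Sect. 3.2 from its subproblem. This section replaces that secret by one that is hard to compute.

### 4.1 A Lock from a Formula

Let $\varphi$ be a 3-CNF formula on variables $v_1,\dots,v_k$ with exactly one satisfying assignment. We view this assignment as a set $s$ of $k$ literals. The literals $v_r$ and $\neg v_r$ have *level* $r$. Add the $k$ clauses $v_r\vee\neg v_r$, and let $C_1,\dots,C_m$ be the resulting list of clauses.

Below $h$ we place a chain of variables $u_\ell\in\{0,1\}$, one for each literal $\ell$, in order of level. The flag $g$ comes next. Its children are leaves $y_j\in C_j\cup\{\bot\}$, one for each clause, as in hidden-variable encodings [Rossi *et al.*, 1990]. Set

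$$
K=16k^2+2m,\qquad W=5K,\qquad w_1=w_{k+1}=0,\qquad w_r=2(k+1-r)\quad(2\le r\le k).
$$

For $\ell$ of level $r$, let $a_\ell=w_r-1$ if $\ell\in s$, and let $a_\ell=8k$ otherwise. The constraints are

$$
\begin{aligned}
f(h,u_\ell)&=a_\ell u_\ell\cdot\mathbf 1[h=+1],\\
f(h,y_j)&=\mathbf 1[y_j=\bot]+2\cdot\mathbf 1[h=+1,\ y_j\in C_j\setminus s],\\
f(u_{\ell'},u_\ell)&=-w_ru_{\ell'}u_\ell &&\text{for $\ell'$ of level $r-1$ and $\ell$ of level $r$},\\
f(u_\ell,y_j)&=5Wu_\ell\cdot\mathbf 1[y_j=\neg\ell] &&\text{for }\neg\ell\in C_j,\\
f(u_\ell,g)&=-2Wgu_\ell,\\
f(g,y_j)&=4Wg\cdot\mathbf 1[y_j=\bot]+(2k-1)Wg\cdot\mathbf 1[j=1].
\end{aligned}
$$

The ranges of the constraints between $h$ and its descendants sum to at most $K$, so this is a lock.

When $h=-1$, the constraints below $h$ can be written down from $\varphi$ alone, and the flag rises only if the sample satisfies $\varphi$. When $h=+1$, there is a new difficulty. The chain has exponentially many contexts, and a regret bound says little about those that are rarely visited. The weights $w_r$ resolve this. They make it unprofitable to select a literal after an empty level, which confines most samples to the $k+1$ prefixes of $s$.

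### 4.2 The Computational Threshold

We call a sampler *polynomial-time* if $T$ rounds on an instance of encoding size $N$ take time polynomial in $N$ and $T$. Regret-matching achieves the exponent $1/2$ in polynomial time. It need only store visited contexts, and rounding its probabilities to $O(\log T)$ bits changes only the constant in its bound on bounded domains.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2]$. The following statements are equivalent.*

1. *Some polynomial-time informed sampler has $\rho_T\le\mathrm{poly}(N)\,T^{1/2-\varepsilon}$ for all $T$, on all binary DCOPs with integer costs and domains of size at most 5, and on all their pseudo trees.*
2. *NP = RP.*

The hard instances have polynomially bounded integer costs, so their local optima are easy to find. Nevertheless, a faster rate for this purely local notion of regret requires the power to optimize globally. The phenomenon is akin to one in mechanism design, where replacing an exact optimizer by a heuristic can destroy incentives [Nisan and Ronen, 2007].

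## 5 Beyond Isolation

We now examine two schemes that Definition 1 does not cover.

**Growing floors.** The rounding scheme of Deng *et al.* plays in proportion to a vector $\bar R$, which starts at zero with the uniform strategy. At a visit it updates

$$
\bar R^t(d)=\max\{\delta_t,\ \bar R^{t-1}(d)+\langle\pi^t,S^t\rangle-S^t(d)\}.
$$

A floor that varies with $t$ uses the global round number, but it cannot improve the rate.

**Proposition 1.** *There is a two-variable DCOP on which, for every positive non-decreasing floor and every $T\ge2$, the rounding scheme has regret at least $\min\{T/6,\sqrt{T\delta_{\lfloor T/2\rfloor}/6}\}$.*

For the floor $\delta_t=t^{0.45}$ used in their experiments, this is $\Omega(T^{0.725})$.

**Sharing across contexts.** In the *warm-start* sampler, each non-leaf variable plays its refined value from the previous round, whatever its context. The first round is an arbitrary pure choice. This is sequential best response, and the usual potential argument [Monderer and Shapley, 1996] applies.

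**Proposition 2.** *For the warm-start sampler and every $T$, the sum $\sum_i\sum_X\max_dR_i^T(X,d)$ is at most the sum of the ranges of all constraints.*

On the instances of Theorem 1 this sum is $O(\log T)$, under the same feedback and the same notion of regret. Sampled feedback alone therefore does not explain the lower bounds.

## 6 Conclusion

Within the protocol of Deng *et al.* [2021], isolated learners on a cooperative problem face the same worst-case rate $\sqrt T$ as learners against an adversary. The lower bound is unconditional for local learners. For informed polynomial-time learners, the exponent is optimal unless NP = RP. A faster local method must give up isolation, which suggests a role for shared estimators beyond saving memory.

Our bounds are worst-case statements about regret on a given pseudo tree, and we have not optimized their constants. They do not apply to neural estimators that share parameters across contexts, and they do not bound the cost of the best solution found. We leave open whether, for every local sampler, the instance in Theorem 1 can be chosen independently of $T$.

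## A Technical Proofs

Throughout, $\rho=\rho_T$ and $I=I_T$. We often omit the round index. A variable without a hat denotes its sampled value.

### A.1 Preliminary Facts

**Lemma 2.** *Let $x_i$ have the two values $d$ and $d'$, and let $\gamma>0$. Suppose that $S_i^t(d')-S_i^t(d)\ge\gamma$ at every visit to $X$, except in a set of rounds of expected size at most $\nu$. Then the expected number of visits to $X$ that sample $d'$ is at most $(L_i/\gamma)(\rho+\nu)+\nu$.*

*Proof.* A visit adds $\pi_i^t(d')(S_i^t(d')-S_i^t(d))$ to $R_i^T(X,d)$. This is at least $\gamma\pi_i^t(d')$ in an ordinary round and at least $\gamma\pi_i^t(d')-(\gamma+L_i)$ in an exceptional one. The expected sum of $\pi_i^t(d')$ over the visits is the quantity to be bounded, and $\mathbb ER_i^T(X,d)\le\rho L_i$. ∎

In any lock, $S_h(-z)-S_h(z)\ge2K-K=K$ and $L_h\le3K$. Thus $\hat h=z$. Since $h$ has two contexts, Lemma 2 gives

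$$
\mathbb E\,\#\{t\le T:h^t\ne z^t\}\le6\rho. \tag{1}
$$

Next, in any instance, replace the sampled values by the refined ones in bottom-up order. When $x_i$ is replaced, its ancestors hold sampled values and its descendants hold refined values. So the total cost changes by $S_i^t(\hat x_i^t)-S_i^t(x_i^t)$, and

$$
F(x^t)-F(\hat x^t)=\sum_i\Big(S_i^t(x_i^t)-\min_dS_i^t(d)\Big). \tag{2}
$$

### A.2 Proof of Lemma 1

Let $\mathcal G_t$ be generated by the internal randomness of the sampler, the rounds before $t$, and the samples $p^t$ and $q^t$. The round-$t$ strategies of $p,q,z_1,z_2$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the samples $z_1^t$ and $z_2^t$ are independent. Let $e^t$ indicate that round $t$ is irregular for some lock, and define

$$
\beta_j^t=\mathbb E[z_j^t\mid\mathcal G_t],\qquad B_j=\mathbb E\sum_t(\beta_j^t)^2,\qquad Q=\mathbb E\,\#\{t:q^t\ne(0,0)\}.
$$

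**Step 1: the coins are nearly fair.** Since $\hat h=z_j$ in lock $j$, we have $S_{z_j}(d)=7|q_j|+d\lambda_j$, where

$$
\lambda_j=\begin{cases}Kz_j-8q_j&\text{if the round is regular for lock } j,\\ -3Kz_j-8q_j&\text{otherwise.}\end{cases}
$$

As $K>8$, it follows that $\hat z_j=-z_j$ whenever $e=0$.

Average the regret of $z_j$ over its two values and sum over its five contexts. The result is $\sum_t\beta_j\lambda_j$. Since $L_{z_j}=16+6K\le7K$, its expectation is at most $35K\rho$. Moreover,

$$
\beta_j\lambda_j\ge K\beta_jz_j-4Ke-8|\beta_j||q_j|,\qquad 8|\beta_j||q_j|\le\frac K2\beta_j^2+\frac{32}K|q_j|.
$$

Using $\mathbb E[\beta_jz_j\mid\mathcal G_t]=\beta_j^2$, we obtain $\frac K2B_j\le35K\rho+4KI+\frac{32}KQ$. With $K\ge16$, this gives

$$
B_j\le70\rho+8I+Q/4. \tag{3}
$$

**Step 2: $q$ rarely disturbs the coins.** We have $S_q(0,0)=0$. For $v\in\{\pm1\}^2$,

$$
S_q(v)=pv_1v_2+\sum_{j=1}^2(7-8v_j\hat z_j)\ \ge\ 5-8v_1\hat z_1\ \ge\ 5+8v_1z_1-16e.
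$$

Given $\mathcal G_t$, the mean of $5+8v_1z_1$ is at least $5-8|\beta_1|\ge3-8\beta_1^2$. Sum the regret of $q$ against $(0,0)$ over its two contexts. Since $L_q=34$,

$$
68\rho\ \ge\ \mathbb E\sum_t\sum_{v\in\{\pm1\}^2}\pi_q^t(v)S_q^t(v)\ \ge\ 3Q-8B_1-16I.
$$

Substituting (3) yields $Q\le628\rho+80I$. Applying (3) again,

$$
B:=(B_1+B_2)/2\le227\rho+28I. \tag{4}
$$

**Step 3: $p$ faces a random walk.** The value $(\hat z_1,\hat z_2)$ costs $q$ at most $-1$ in hindsight. The value $(0,0)$ costs $0$, and every other value costs at least $13$. Hence $\hat q=(\hat z_1,\hat z_2)$ and $S_p(d)=d\hat\xi$, where $\hat\xi=\hat z_1\hat z_2$. If $\beta_p$ is the mean of the strategy of $p$, then

$$
\max_dR_p^T(\emptyset,d)=\sum_t\beta_p\hat\xi+\Big|\sum_t\hat\xi\Big|.
$$

Put $\xi=z_1z_2$, $\mu=\mathbb E[\xi\mid\mathcal G_t]=\beta_1\beta_2$ and $Z=\sum_t(\xi-\mu)$. Then $|\hat\xi-\xi|\le2e$ and $\mathbb E\sum_t|\mu|\le B$. The first term above therefore has expectation at least $-B-2I$. The second has expectation at least $\mathbb E|Z|-B-2I$. Since $L_p=2$,

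$$
\mathbb E|Z|\le2\rho+2B+4I. \tag{5}
$$

The sum $Z$ has martingale increments, so $\mathbb EZ^2=T-\mathbb E\sum_t\mu^2\ge T-B$. Each increment lies in a predictable interval of length 2. The Azuma–Hoeffding inequality gives $\Pr(|Z|\ge a)\le2\exp(-a^2/(2T))$, and integration gives $\mathbb EZ^4\le16T^2$. If $B\le T/2$, Hölder's inequality implies

$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt T}{12}.
$$

So the right side of (5) is at least $\sqrt T/12$. The same is immediate if $B>T/2$. By (4), $456\rho+60I\ge\sqrt T/12$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

We first analyze one lock of $\mathcal P_s$ under an arbitrary sampler. Let $H$ be the Hamming distance between the sampled vector $u$ and $s$.

**Leaves.** Drop the term $-200g$, which does not depend on $y_i$. Then $\bot$ costs $1+800g<1000$, so $y_i$ never plays $1-u_i$. If $u_i=s_i$, the value $s_i$ costs $0$ and is chosen. If $u_i\ne s_i$, the value $u_i$ costs $800g+2\cdot\mathbf 1[h=+1]$. The leaf then plays $u_i$ if $h=-1$ and $\bot$ if $h=+1$. Consequently,

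$$
S_{u_i}(d)=1000\cdot\mathbf 1[d\ne u_i]\quad\text{if }h=-1,\qquad S_{u_i}(1-s_i)-S_{u_i}(s_i)\ge1\quad\text{if }h=+1. \tag{6}
$$

**Flag.** Exactly $H$ leaves have $y_i\ne s_i$, so

$$
S_g(1)-S_g(0)=64kz+200(4H-k).
$$

Thus $\hat g=1$ if $H\le k/8$, and $\hat g=0$ if $H\ge3k/8$. Every irregular round is therefore of one of three types:

1. $h\ne z$;
2. $h=+1$ and $H>k/8$;
3. $h=-1$ and $H<3k/8$.

The first type is bounded by (1). For the second, each $u_i$ has $L_{u_i}=1001$ and two contexts with $h=+1$. By (6) and Lemma 2, the expected sum of $H$ over rounds with $h=+1$ is at most $2002k\rho$. So the second type occurs at most $16016\rho$ times in expectation.

Let $J$ be the expected number of rounds of the third type in at least one lock. Then $I\le32044\rho+J$, and Lemma 1 gives, for every sampler,

$$
32045\,\rho+J\ge\sqrt T/6000. \tag{7}
$$

**Choosing the secret.** Now let the sampler be local. Draw in advance all randomness of each learner, including the randomness used to sample at each of its visits.

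Fix a lock and $b\in\{0,1\}$. Since $Sep(u_i)=\{h,g\}$, the $k$ learners of $u_1,\dots,u_k$ for the context $(h,g)=(-1,b)$ are visited in the same rounds. Their initial information does not depend on $s$. After a visit, each is told only its own sample and the equal value of its leaf. Hence the vector that they would sample at their $n$-th visit is a function of their own randomness. It depends neither on $s$ nor on the times of the visits.

The two locks, the two values of $b$ and the indices $n\le T$ give $4T$ such vectors. Let $s$ be uniform on $\{0,1\}^k$. By Hoeffding's inequality, each vector is at distance less than $3k/8$ from $s$ with probability at most $e^{-k/32}$. If none is that close, no round is of the third type. So the average of $J$ over $s$ is at most $4T^2e^{-k/32}$.

Take $k=\lceil32\ln(48000\,T^2)\rceil$. Some $s$ then has $J\le1/12000$, and (7) gives $\rho\ge\sqrt T/(12000\cdot32045)$ on $\mathcal P_s$. ∎

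### A.4 Proof of Theorem 2

Take $\mathcal P_s$ with $k=1$ and $s=1$. There are four learners for $u_1$ with $h=-1$, two in each lock. Draw their first samples in advance, and let $E$ be the event that all four are $0$. Then $\Pr(E)=1/16$. On $E$, persistence and (6) imply that these learners sample $0$ at every visit.

Consider the modified sampler in which these four learners always play $0$ and all other learners are unchanged. Its samples, and the regrets of all other learners, have the same distribution as those of the original sampler conditioned on $E$. The modified sampler has $J=0$. By (7), it has a pair $(i,X)$ with

$$
\mathbb E\max_dR_i^T(X,d)\ge\frac{L_i\sqrt T}{6000\cdot32045}.
$$

The four modified learners have zero regret, so this pair is not one of them. Taking positive parts and multiplying by $\Pr(E)$ proves the claim. ∎

### A.5 Proof of Theorem 3

**Statement 2 implies statement 1.** If NP = RP, then binary search, self-reduction and amplification solve a DCOP with integer costs in randomized polynomial time with error at most $1/(nT)$. At each visit, let the learner solve its subproblem in this way and play the resulting value of its variable.

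If no learner errs in a round, the sampled assignment is globally optimal. The left side of (2) is then at most zero, so every sampled value minimizes its hindsight cost and no regret increases. The expected number of other rounds is at most one. Hence $\rho\le1$.

**Statement 1 implies statement 2.** We use the theorem of Valiant and Vazirani [1986] in the following form. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one, then NP = RP.

Given such a formula $\varphi$, consider the frame with two copies of the lock of Sect. 4.1. Its size $N$ and the number $L=\max_iL_i$ are bounded by fixed polynomials in $|\varphi|$. This instance depends on $s$ and is used only in the analysis. Fix one lock, and let $A=\{\ell:u_\ell=1\}$ be the sampled set of literals.

**Step 1: the flag recognizes $s$.** For a leaf, a literal whose negation lies in $A$ costs at least $5W$, while $\bot$ costs at most $1+4W$. Here we ignore the term that depends only on $g$. So no leaf plays such a literal. If $h=+1$ and $A\subseteq s$, every leaf plays a literal of $s$, because these literals cost $0$ and its other values cost at least $1$.

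Let $b$ be the number of leaves that play $\bot$, and put $\Delta=k-|A|+2b$. Then

$$
S_g(1)-S_g(0)=4Kz+W(2\Delta-1).
$$

Since $W=5K$, we have $\hat g=1$ exactly when $\Delta\le0$.

Let $n_0$ and $n_2$ count the levels at which $A$ has no literal and two literals, respectively. At a level with two literals, the leaf of the added clause plays $\bot$. Thus $b\ge n_2$ and $\Delta=n_0-n_2+2b\ge n_0+b$. If $\hat g=1$, it follows that $n_0=b=n_2=0$. Then $A$ is a truth assignment and every leaf plays a literal of $A$, so $A=s$. We have shown that

$$
\hat g=1\ \Longrightarrow\ A=s\text{ and }b=0,\qquad\qquad h=+1\text{ and }A=s\ \Longrightarrow\ \hat g=1. \tag{8}
$$

**Step 2: preferences under the hint.** Suppose that $h=+1$. For $\ell$ of level $r$, let $\Gamma_\ell=S_{u_\ell}(1)-S_{u_\ell}(0)$. Let $\alpha$ count the sampled ones at level $r-1$, and let $\hat\alpha$ count the refined ones at level $r+1$. A missing level counts as zero. Then

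$$
\Gamma_\ell=a_\ell-w_r\alpha-w_{r+1}\hat\alpha-2W\hat g+5W\,\#\{j:y_j=\neg\ell\}.
$$

We need three consequences.

(i) *If $\ell\notin s$, then $\Gamma_\ell\ge1$.* The first three terms sum to at least $8k-8(k-1)$. If $\hat g=1$, then by (8) the leaf of the added clause at level $r$ plays $\neg\ell$. So the last two terms always have a nonnegative sum. In particular $\hat u_\ell=0$, and hence every level has at most one refined one.

(ii) *If $\ell\in s$, $r\ge2$ and $\alpha=0$, then $\Gamma_\ell\ge1$.* Here $\hat g=0$ by (8), and $\hat\alpha\le1$ by (i). So $\Gamma_\ell\ge w_r-1-w_{r+1}=1$.

(iii) *If $\ell\in s$, $A\subseteq s$, and either $r=1$ or $\alpha=1$, then $\Gamma_\ell\le-1$.* By Step 1 no leaf plays $\neg\ell$. Also $a_\ell-w_r\alpha=-1$, and the remaining terms are nonpositive.

**Step 3: low regret forces $A=s$ under the hint.** Consider only rounds with $z=h=+1$. For $0\le r\le k$, let $s^{(r)}$ consist of the literals of $s$ of level at most $r$. Call a round *stray* if $A$ is none of these $k+1$ sets.

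In a stray round, take the first variable $u_\ell$ in the chain after whose sample the set of literals selected so far is no longer of this form. This variable samples $1$. Either $\ell\notin s$, or $\ell\in s$ and the preceding level is empty. Its context consists of $z$, $h$ and the earlier chain variables. Hence (i) or (ii) applies at every visit to that context. The context agrees with one of the sets $s^{(r)}$, so there are at most $2k(k+1)$ such pairs of a variable and a context. By Lemma 2, the expected number $\sigma$ of stray rounds satisfies

$$
\sigma\le2k(k+1)L\rho.
$$

If a round is not stray and $A\ne s$, then $A=s^{(r)}$ for some $r<k$. The variable of the next literal $\ell\in s$ then samples $0$ in the one context that agrees with $s$. By (iii), $\Gamma_\ell\le-1$ at every non-stray visit to that context. By Lemma 2, the expected number of these rounds is at most $k(L(\rho+\sigma)+\sigma)$.

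By (8), all remaining rounds with $z=h=+1$ are regular.

**Step 4: the rounds without a hint can be simulated.** By (8), a round with $z=h=-1$ is irregular only if $A=s$. Every non-leaf variable below $h$ has both $z$ and $h$ in its separator. So the learners that these variables use when $z=h=-1$ are used in no other rounds.

The initial information of these learners is computable from $\varphi$ without knowing $s$. Everything they receive later comes from one another, or from best responses and refinements under the constraints below $h$ with $z=h=-1$ substituted. These constraints do not involve $s$ either. We can therefore simulate $T$ successive rounds of this kind from $\varphi$ alone, in time polynomial in $|\varphi|$ and $T$. If the same randomness is used, the rounds with $z=h=-1$ in the real execution, restricted to the variables below $h$, form an initial segment of the simulation.

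Run this simulation for both locks, and let $\eta$ be the probability that it samples $A=s$ at least once. The expected number of rounds in which some lock has $z=h=-1$ and is irregular is at most $T\eta$.

**Step 5: finding the assignment.** Combining (1) with Steps 3 and 4 gives $I\le P\rho+T\eta$, where $P$ is a fixed polynomial in $|\varphi|$. By Lemma 1 and statement 1,

$$
\frac{\sqrt T}{6000}\le(P+1)\,\mathrm{poly}(N)\,T^{1/2-\varepsilon}+T\eta.
$$

Since $\varepsilon$ is fixed, we can choose $T$ polynomial in $|\varphi|$ so that the first term on the right is at most $\sqrt T/12000$. Then $\eta\ge1/(12000\sqrt T)$. Repeat the simulation $\lceil12000\sqrt T\rceil$ times and test every sampled set against $\varphi$. This finds $s$ with probability at least $1/2$ in polynomial time, so NP = RP. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take a root with values $a$ and $b$, of costs $0$ and $1$, joined to a leaf with a single value. The regret against $a$ is $G_t=\sum_{\tau\le t}\pi^\tau(b)$. Since the floor is non-decreasing, induction gives $\bar R^t(b)=\delta_t$ and $\bar R^t(a)\le\delta_t+G_t$ for $t\ge1$.

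Put $\delta=\delta_{\lfloor T/2\rfloor}$. For $\lfloor T/2\rfloor\le t<T$,

$$
\pi^{t+1}(b)\ge\frac{\delta_t}{2\delta_t+G_T}\ge\frac{\delta}{2\delta+G_T}.
$$

Summing over these rounds gives $G_T(2\delta+G_T)\ge T\delta/2$. If $G_T\le\delta$, then $G_T\ge T/6$. Otherwise $G_T^2\ge T\delta/6$. ∎

*Proof of Proposition 2.* All strategies are pure, so the sum of the regrets is at most the sum over $t$ of the right side of (2). The sample $x^{t+1}$ arises from $\hat x^t$ by best responses of the leaves, which are pairwise non-adjacent. Thus $F(x^{t+1})\le F(\hat x^t)$. Summing (2) over $t$ then gives at most $F(x^1)-F(\hat x^T)$, which is at most the sum of the ranges. ∎
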